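\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A sign dichotomy for low-rank eigensolvers\\ with Kronecker product structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
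Low-rank eigensolvers for $n^2\times n^2$ matrices with Kronecker product structure aim at a cost that is nearly proportional to $n$. Existing analyses either assume a good initial guess or disregard rank truncation. We ask whether this cost can be attained from a random start, knowing only that the wanted eigenvectors have low rank and are separated by a spectral gap. For $A=I\otimes K+K\otimes I\pm V\otimes V$, and for sums with several such coupling terms, the answer depends on the signs. If all signs are negative, an inverse iteration that replaces truncation by Gaussian sketching converges globally. It yields the $k$ smallest eigenpairs with a number of operations on vectors of length $n$ that is polynomial in $k$, the numerical rank, the inverse gap and $\log n$. For the smallest eigenvalue, neither low rank nor a gap is needed. If one sign is positive, then $\Omega(n/\log^2 n)$ such operations are necessary, even when $A$ is well conditioned and the rank and inverse gap are polylogarithmic. Up to logarithmic factors, this is the cost of ignoring low-rank structure altogether. Under the orthogonal vectors conjecture, time $n^{2-o(1)}$ is necessary for every algorithm.
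\end{abstract}

\section{Introduction}

A matrix of order $n^2$ that is a short sum of Kronecker products of banded matrices is described by $O(n)$ numbers. The same is true of an eigenvector that has low rank when reshaped as an $n\times n$ matrix. Low-rank eigensolvers try to pass from the first description to the second without ever forming a vector of length $n^2$. They store their iterates in factored form and compress the factors after each step.

Bujanovi\'c, Grubi\v{s}i\'c, Kressner and Lam~\cite{BGKL} proposed to start such solvers from random Khatri--Rao products. Their subspace embedding theorem shows that this start overlaps sufficiently with the wanted invariant subspace. It does not show that the subspace can be reached at low cost. Their contour integral method needs an efficient solver for shifted multiterm matrix equations. Their low-rank LOBPCG method has no convergence proof, and its ranks are observed to rise quickly before they fall again. The underlying difficulty is that a random start has an overlap of order $1/n$ with any given eigenvector. Without compression, the ranks can grow geometrically during the $\Omega(\log n)$ steps that amplify this overlap. A truncated singular value decomposition (SVD), on the other hand, may discard it.

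We determine when this difficulty can be overcome for the matrices
\begin{equation}\label{eq:A}
A=I\otimes K+K\otimes I+\sum_{i=1}^s \sigma_i\, V_i\otimes V_i,\qquad \sigma_i\in\{-1,+1\},
\end{equation}
with symmetric $K,V_i\in\R^{n\times n}$. The case $s=1$ includes the model problem of~\cite{BGKL}, a discretized Schr\"odinger operator with potential $f(x)+f(y)\pm g(x)g(y)$. After scaling and shifting $A$, we may assume
\begin{equation}\label{eq:normal}
\Big\|\sum_i V_i^2\Big\|_2\le 1,\qquad I\preceq K\preceq\beta I,\qquad \beta\ge2.
\end{equation}
Since $\pm 2V_i\otimes V_i\preceq V_i^2\otimes I+I\otimes V_i^2$, the sum in~\eqref{eq:A} has norm at most one. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $A$ therefore lie in $[1,3\beta]$. For the model problem, the scaling and the shift do not depend on the mesh size, and $\beta=O(n^2)$. Only $\log\beta$ will enter our cost bounds.

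We work in exact arithmetic and count \emph{vector operations}. A vector operation draws a standard Gaussian vector in $\R^n$, forms a linear combination or the inner product of two stored vectors, or multiplies a stored vector by $K$, by some $V_i$, or by $(K+pI)^\dagger$ with $p\in\R$. For banded matrices and nonsingular shifts, each of these costs $O(n)$.

\paragraph{Negative signs.}
Suppose that all $\sigma_i=-1$, which is the case for every potential tested in~\cite{BGKL}. We show that $\lambda_1$ can be computed to relative accuracy $\varepsilon$ with $\mathrm{poly}(s,1/\varepsilon,\log\beta,\log n)$ vector operations, with no further assumption (Theorem~\ref{thm:value}). If the first $k$ eigenvectors have numerical rank $r$ and are separated from the others by a relative gap $\gamma$, then they can be computed as well. The number of vector operations is polynomial in $k,r,s,1/\gamma$ and $\log(n\beta/\varepsilon)$ (Theorem~\ref{thm:main}).

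The proof exploits that $A^{-1}$ is a completely positive map on $\R^{n\times n}$. We start from a matrix $GG^T$, which is the sum of the columns of a Khatri--Rao product $G\odot G$ with two \emph{equal} Gaussian factors, and we compress each new factor by multiplying it with a Gaussian matrix. As an approximation in norm, this is far worse than the SVD. However, it approximately preserves any fixed nonnegative linear functional of the iterate in a relative sense, however small its value. A single sequence of positive semidefinite iterates then controls all wanted eigenvectors, including the indefinite and skew-symmetric ones.

\paragraph{A positive sign.}
Now let $s=1$ and $\sigma_1=+1$. We construct problems with tridiagonal $K$ and diagonal $V$ for which $A$ has condition number at most $5$, the lowest eigenvectors have exact rank $O(\log n)$, and the inverse gap is polylogarithmic. On these problems, every method built from vector operations needs $\Omega(n/\log^2n)$ of them (Theorem~\ref{thm:lower}). This covers both solvers of~\cite{BGKL}, whatever truncation rule they use. The theorem also gives lower bounds for algorithms that inspect the entries of vectors, or those of $K$ and $V$. Thus, among all sign patterns in~\eqref{eq:A}, the negative one is the only one for which low rank and a gap guarantee a polylogarithmic number of vector operations.

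\paragraph{Related work.}
The embedding bound of~\cite{BGKL} has been improved to a nearly optimal one by Beretta and Musco~\cite{BM}; see~\cite{CEMT} for one-sided bounds. These results concern the starting block and not the subsequent compression. Low-rank eigensolvers are developed in~\cite{KT,KSU}, among many other works. The closest convergence result we know is due to Bachmayr, Kr\"amer and Pfeffer~\cite{BKP}. They obtain nearly optimal ranks for the outer iterates of a truncated preconditioned inverse iteration, provided that the initial guess is good enough. The condition on the initial guess is weakened in~\cite{AKSV} for an iteration without truncation.

Our algorithm combines known components. Its deterministic part is the stationary iteration for generalized Lyapunov equations with alternating direction implicit (ADI) inner steps; see~\cite{Damm,SSS} for methods of this type. Repeated Gaussian sketching appears in~\cite{Ahle} and in randomized tensor train rounding~\cite{AlDaas}. Cazeaux, Dupuy and Figueroa Justiniano~\cite{CDF} prove an embedding property for it when the width is proportional to the number of sketches times the subspace dimension. Section~\ref{sec:embed} gives an inverse moment version of this fact for recursions that reuse earlier iterates. Unbiased random compression within the power method was studied for sparse vectors by Lim and Weare~\cite{LW}. In physics, completely positive dynamics are commonly simulated by random vectors~\cite{DCM}, and the negative sign is known as reflection positivity~\cite{Lieb}. We are not aware of an earlier global bound on the cost of computing eigenpairs of~\eqref{eq:A} that is nearly linear in $n$.

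The lower bounds of Meyer, Swartworth and Woodruff~\cite{MSW} concern an unstructured matrix that is queried with Kronecker products of vectors. Here the matrix itself is structured and its factors are accessible. Our proof uses a second-order perturbation gadget in the spirit of~\cite{KKR} and Razborov's lemma on set disjointness~\cite{Razborov}. Communication complexity and random rotations have been used for other matrix--vector lower bounds in~\cite{SWYZ,BHSW}.

\paragraph{Structure of the paper.}
Section~\ref{sec:embed} analyzes Gaussian compression along completely positive recursions. Section~\ref{sec:neg} applies this analysis to~\eqref{eq:A} with negative signs. Section~\ref{sec:pos} contains the lower bounds. They rest on a result about exact linear measurements, whose proof is deferred to the appendix.

\section{Subspace embedding along completely positive recursions}\label{sec:embed}

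We identify $\R^{n^2}$ with $\R^{n\times n}$, equipped with the Frobenius inner product, so that $B\otimes B$ acts as $X\mapsto BXB^T$. A linear map $\Psi$ is \emph{completely positive} if it is a finite sum $\Psi(X)=\sum_a B_aXB_a^T$ with real, possibly rectangular, matrices $B_a$. Sums and compositions of such maps are completely positive. A \emph{sketch of width $\ell$} is a matrix $G$ with $\ell$ columns and independent $N(0,1/\ell)$ entries. It satisfies $\E[GG^T]=I$.

If $X=YY^T$, then $\Psi(X)=HH^T$ with the wider factor $H=[B_1Y,B_2Y,\ldots]$. We restore the width by replacing $H$ with $HG$.

\begin{definition}\label{def:rec}
Fix completely positive maps $\Psi_{ij}$ on $\R^{n\times n}$ for $1\le j<i\le N$. The \emph{sketched recursion} of length $N$ and width $\ell$ is
\[
H_1=I,\qquad Y_i=H_iG_i,\qquad H_iH_i^T=\sum_{j<i}\Psi_{ij}(Y_jY_j^T)\quad(i\ge2),
\]
where $H_i$ is formed by concatenation as above and $G_1,\ldots,G_N$ are independent sketches of width $\ell$. Its \emph{output} is $Y=Y_N$, and its \emph{mean} is $P=\E[YY^T]$.
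\end{definition}

By linearity, $P$ is the result of the same recursion without compression.

\subsection{Inverse moments}

We first show that a completely positive map cannot worsen the inverse moment of a Wishart matrix, regardless of its number of terms. For $\ell\ge r+2$, put
\[
\chi=\frac{\ell}{\ell-r-1}.
\]

\begin{lemma}\label{lem:wishart}
Let $M=C+\sum_aF_aGG^TF_a^T\in\R^{r\times r}$, where $C\succeq0$ and $F_a$ are fixed and $G$ is a sketch of width $\ell\ge r+2$. If $\bar M=\E M\succ0$, then $M\succ0$ almost surely and $\E[M^{-1}]\preceq\chi\bar M^{-1}$.
\end{lemma}

\begin{proof}
Write each nonzero $F_a$ as $E_aO_a^T$, where $O_a$ has $r_a\le r$ orthonormal columns. The Wishart matrix $W_a=O_a^TGG^TO_a$ is almost surely positive definite, and $\E[W_a^{-1}]=\frac{\ell}{\ell-r_a-1}I\preceq\chi I$. We have
\[
M=C+\sum_aE_aW_aE_a^T,\qquad \bar M=C+\sum_aE_aE_a^T,
\]
so $M\succ0$ almost surely. For all $x,y\in\R^r$,
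\[
2x^TCy\le x^TCx+y^TCy,\qquad
2x^TE_aE_a^Ty\le x^TE_aW_aE_a^Tx+y^TE_aW_a^{-1}E_a^Ty.
\]
Adding these inequalities and choosing $x=M^{-1}\bar My$ gives
\[
\bar MM^{-1}\bar M\preceq C+\sum_aE_aW_a^{-1}E_a^T.
\]
The expectation of the right-hand side is at most $\chi\bar M$.
\end{proof}

\begin{theorem}\label{thm:embed}
Consider a sketched recursion of length $N$ and width $\ell\ge r+2$. If $\Theta:\R^{n\times n}\to\R^{r\times r}$ is completely positive and $\Theta(P)\succ0$, then $\Theta(YY^T)\succ0$ almost surely and
\[
\E\big[\Theta(YY^T)^{-1}\big]\preceq\chi^N\,\Theta(P)^{-1}.
\]
\end{theorem}

\begin{proof}
Let $M_i=\E[\Theta(YY^T)\mid G_1,\ldots,G_i]$, so that $M_0=\Theta(P)$ and $M_N=\Theta(YY^T)$. For $i\ge1$, this conditional expectation is obtained by carrying out steps $i+1,\ldots,N$ without compression. Hence $M_i=\sum_{j\le i}\Theta_{ij}(Y_jY_j^T)$ with fixed completely positive maps $\Theta_{ij}$. Given $G_1,\ldots,G_{i-1}$, only the term involving $Y_iY_i^T=H_iG_iG_i^TH_i^T$ is random. Thus $M_i$ has the form required in Lemma~\ref{lem:wishart}, with mean $M_{i-1}$. By induction, $M_i\succ0$ almost surely and $\E[M_i^{-1}]\preceq\chi\,\E[M_{i-1}^{-1}]$.
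\end{proof}

\subsection{The range of the output}

The range finder argument of Halko, Martinsson and Tropp~\cite{HMT} now shows that $Y$ captures the dominant part of $P$.

\begin{corollary}\label{cor:range}
Let $1\le r\le n$, $\ell\ge r+2$ and $0<\delta<1$. Let $Q$ be the orthogonal projector onto $\operatorname{range}(Y)^\perp$. With probability at least $1-\delta$,
\[
\tr(QP)\le\big(1+4r\chi^N\delta^{-2}\big)\min_{Q_*}\tr(Q_*P),
\]
where $Q_*$ runs over the orthogonal projectors of rank $n-r$.
\end{corollary}

\begin{proof}
We may assume $1\le r\le\operatorname{rank}P$, decreasing $r$ if necessary. Split the spectral decomposition as $P=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T$, with the $r$ largest eigenvalues in $\Lambda_1$. The minimum equals $\tr\Lambda_2$. By Theorem~\ref{thm:embed}, the matrix $\Omega=\Lambda_1^{-1/2}U_1^TY$ has full row rank almost surely, and $\E\|\Omega^\dagger\|_F^2\le r\chi^N$. Multiplying $QY=0$ by $\Omega^\dagger$ gives $QU_1\Lambda_1^{1/2}=-QU_2U_2^TY\Omega^\dagger$. Therefore
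\[
\tr(QP)\le\tr\Lambda_2+\|U_2^TY\|_F^2\,\|\Omega^\dagger\|_F^2.
\]
Since $\E\|U_2^TY\|_F^2=\tr\Lambda_2$, the claim follows by applying Markov's inequality to each of the two factors with failure probability $\delta/2$.
\end{proof}

The next example shows that the best low-rank approximation does not share this property.

\begin{example}
Let $n=sm+1$ and $\Pi_0=e_1e_1^T$, and let $\Pi_1,\ldots,\Pi_s$ be coordinate projectors of rank $m$ with $\sum_{i\ge0}\Pi_i=I$. The map $\Psi(X)=\Pi_0X\Pi_0+\frac12\sum_{i\ge1}\Pi_iX\Pi_i$ has the dominant eigenvector $\Pi_0$, with eigenvalue $1$. Its other eigenvalues are $1/2$ and $0$.

Start the power method from $\hat\omega\tilde\omega^T$ with independent standard Gaussian vectors. The first iterate has the singular value $|\hat\omega_1\tilde\omega_1|$ and $s$ singular values close to $m/2$. With probability tending to one as $m\to\infty$, SVD truncation to rank $s$ deletes the first row and column, and they remain zero afterwards. With sketches of width $8$, in contrast, $t$ steps have the mean $P=\diag(1,2^{-t}I)$. Corollary~\ref{cor:range} with $r=1$ gives $\|Qe_1\|_2^2=O(n\delta^{-2}(2/3)^t)$, for every $s$.
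\end{example}

\section{Application to eigenvalue problems with negative signs}\label{sec:neg}

Throughout this section, \eqref{eq:normal} holds and
\[
A=\cL-\cV,\qquad \cL=I\otimes K+K\otimes I\succeq2I,\qquad \cV=\sum_{i=1}^sV_i\otimes V_i,\qquad\|\cV\|_2\le1.
\]
We need a completely positive approximation of $A^{-1}$. Fix an even integer $q\ge2$. Let $p_1,\ldots,p_J$ list the shifts $1,2,4,\ldots,2^{\lfloor\log_2\beta\rfloor}$, each repeated $q$ times. Define
\[
C_a=(K-p_aI)(K+p_aI)^{-1},\qquad F_a=\sqrt{2p_a}\,(K+p_aI)^{-1}C_{a-1}\cdots C_1,
\]
and
\[
\cM=\sum_{a=1}^JF_a\otimes F_a,\qquad \Phi=\sum_{j=0}^{q-1}(\cM\cV)^j\cM.
\]
Here $\cM$ is the ADI approximation of $\cL^{-1}$. The map $\Phi$ is symmetric and completely positive, and $\Phi(Z)=Z_q$ for the iteration
\begin{equation}\label{eq:inner}
Z_0=0,\qquad Z_j=\cM\big(Z+\cV(Z_{j-1})\big).
\end{equation}

\begin{lemma}\label{lem:adi}
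It holds that $\|\Phi-A^{-1}\|_2\le2^{1-q}/\lambda_1$.
\end{lemma}

\begin{proof}
The identity $(x+p)(y+p)-(x-p)(y-p)=2p(x+y)$ and telescoping give $\cM\cL=I-C\otimes C$ with $C=C_J\cdots C_1$. Each eigenvalue of $K$ lies in $[p,2p]$ for one of the shifts $p$, and $q$ is even. Hence $0\preceq C\preceq3^{-q}I$ and $\|\cM\|_2\le1/2$. For $X=A^{-1}(Z)$, we have $Z+\cV(X)=\cL(X)$, so
\[
X-Z_j=CXC+\cM\cV(X-Z_{j-1}).
\]
It follows that $\|X-Z_q\|_F\le(2^{-q}+2\cdot9^{-q})\|X\|_F\le2^{1-q}\|Z\|_F/\lambda_1$.
\end{proof}

Algorithm~\ref{alg} applies $\Phi$ a total of $t$ times and compresses after each step of~\eqref{eq:inner}. Its innermost loop multiplies $[F_1R,\ldots,F_JR]$ by one sketch, which is drawn block by block. The algorithm is thus a sketched recursion with
\[
N=tq+1,\qquad P=\Phi^t(I).
\]
It performs $tqJ(s+1)\ell$ shifted solves, and $O(\ell)$ further vector operations per solve.

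\begin{algorithm}[ht]
\caption{Inverse iteration with Gaussian compression}\label{alg}
\textbf{Input:} $K,V_1,\ldots,V_s$ and $\beta$ satisfying~\eqref{eq:normal}; integers $t,q,\ell$.\\
\textbf{Output:} $Y\in\R^{n\times\ell}$ with $\E[YY^T]=\Phi^t(I)$.
\begin{algorithmic}[1]
\State Draw a sketch $Y\in\R^{n\times\ell}$.
\For{$i=1,\ldots,t$}
 \State $S\gets0\in\R^{n\times\ell}$
 \For{$j=1,\ldots,q$}
  \State $R\gets[Y,V_1S,\ldots,V_sS]$, then $S\gets0$
  \For{$a=1,\ldots,J$}
   \State Draw a new sketch $G\in\R^{(s+1)\ell\times\ell}$.
   \State $Z\gets(K+p_aI)^{-1}R$,\quad $R\gets R-2p_aZ$,\quad $S\gets S+\sqrt{2p_a}\,ZG$
  \EndFor
 \EndFor
 \State $Y\gets S$
\EndFor
\end{algorithmic}
\end{algorithm}

The following consequence of complete positivity explains why it suffices to follow the iterates of the identity matrix.

\begin{lemma}\label{lem:dom}
Let $\Psi$ be completely positive on $\R^{n\times n}$, and let $Q$ be an orthogonal projector. Then every $X\in\R^{n\times n}$ satisfies
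\[
\|Q\Psi(X)Q\|_F\le\|X\|_2\,\tr\big(Q\Psi(I)\big).
\]
\end{lemma}

\begin{proof}
Sum the inequalities $\|QB_aXB_a^TQ\|_F\le\|X\|_2\|QB_a\|_F^2$ over $a$.
\end{proof}

\subsection{The smallest eigenvalue}

The growth rate of $Y$ determines $\lambda_1$. The required width does not depend on $n$, even if the eigenvector has full numerical rank.

\begin{theorem}\label{thm:value}
Let $\varepsilon,\delta\in(0,1)$. Run Algorithm~\ref{alg} with the smallest even $q$ such that $2^q\ge12/\varepsilon$, and with
\[
t=\lceil3\varepsilon^{-1}\log(2n/\delta)\rceil,\qquad \ell=2+\lceil6(q+1)/\varepsilon\rceil.
\]
Then $\hat\lambda=\|Y\|_F^{-2/t}$ satisfies $e^{-\varepsilon}\lambda_1\le\hat\lambda\le e^{\varepsilon}\lambda_1$ with probability at least $1-\delta$. The number of shifted solves is $O\big(s\,\varepsilon^{-2}\log^3(2/\varepsilon)\log\beta\,\log(2n/\delta)\big)$.
\end{theorem}

\begin{proof}
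Let $\rho=\|\Phi\|_2$. Lemma~\ref{lem:dom} with $\Psi=\Phi^t$ and $Q=I$ gives $\rho^t\le\tr P$. Also, $\tr P=\langle I,\Phi^t(I)\rangle\le n\rho^t$. The trace is a completely positive map into $\R^{1\times1}$, so Theorem~\ref{thm:embed} yields $\E\|Y\|_F^{-2}\le\chi^N/\tr P$ with $\chi=\ell/(\ell-2)$. Moreover, $\E\|Y\|_F^2=\tr P$. By Markov's inequality,
\[
\tfrac{\delta}{2}\,\chi^{-N}\rho^t\le\|Y\|_F^2\le\tfrac{2n}{\delta}\,\rho^t
\]
with probability at least $1-\delta$. On this event,
\[
|\log(\rho\hat\lambda)|\le\frac{\log(2n/\delta)}{t}+\frac{2(q+1)}{\ell-2}\le\frac{2\varepsilon}{3}.
\]
Finally, Lemma~\ref{lem:adi} gives $|\rho\lambda_1-1|\le\varepsilon/6$, and hence $|\log(\rho\lambda_1)|\le\varepsilon/3$.
\end{proof}

\subsection{Global convergence to an invariant subspace}

Assume $\lambda_k<\lambda_{k+1}$, and let $\cX\subset\R^{n\times n}$ be the invariant subspace of $\lambda_1,\ldots,\lambda_k$. For $1\le r\le n$, we measure its low-rank approximability by
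\[
\tau_r=\min_{Q_*}\ \max\{\|Q_*XQ_*\|_F:\ X\in\cX,\ \|X\|_F=1\},
\]
where $Q_*$ runs over the orthogonal projectors of rank $n-r$. If the columns of all $X\in\cX$ lie in one $r$-dimensional subspace up to relative error $\tau$, then $\tau_r\le\tau$. This is the situation for which the block low-rank format of~\cite{BGKL} is designed. Nothing is assumed about the remaining eigenvectors or about the uncompressed iterates.

\begin{theorem}\label{thm:global}
Run Algorithm~\ref{alg} with $2^q\ge2t$ and $\ell\ge(r+1)(tq+2)$. Let $Q$ be the orthogonal projector onto $\operatorname{range}(Y)^\perp$, and let $0<\delta<1$. With probability at least $1-\delta$, all $X\in\cX$ with $\|X\|_F=1$ satisfy
\begin{equation}\label{eq:global}
\|QXQ\|_F\le\frac{13rn}{\delta^2}\left[\Big(\frac{\lambda_k}{\lambda_{k+1}}\Big)^t+\Big(\frac{\lambda_k}{\lambda_1}\Big)^t\big(\tau_r+4t2^{-q}\big)\right].
\end{equation}
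\end{theorem}

\begin{proof}
Since $t2^{1-q}\le1$, Lemma~\ref{lem:adi} implies
\[
\|\Phi^t-A^{-t}\|_2\le\big((1+2^{1-q})^t-1\big)\lambda_1^{-t}\le\Delta:=4t2^{-q}\lambda_1^{-t}.
\]
Split $A^{-t}(I)=X'+X''$ with $X'\in\cX$ and $X''\perp\cX$. Then $\|X'\|_F\le\sqrt n\,\lambda_1^{-t}$ and $\|X''\|_F\le\sqrt n\,\lambda_{k+1}^{-t}$. Let $Q_*$ attain $\tau_r$. Using $|\tr(Q_*Z)|\le\sqrt n\,\|Q_*ZQ_*\|_F$, we obtain
\[
\tr(Q_*P)\le n\big(\tau_r\lambda_1^{-t}+\lambda_{k+1}^{-t}+\Delta\big).
\]
The choice of $\ell$ ensures $\chi^N\le(1+1/N)^N\le e$. By Corollary~\ref{cor:range}, with probability at least $1-\delta$,
\begin{equation}\label{eq:trQP}
\tr(QP)\le(1+4er\delta^{-2})\,n\big(\tau_r\lambda_1^{-t}+\lambda_{k+1}^{-t}+\Delta\big).
\end{equation}
Now let $X\in\cX$ with $\|X\|_F=1$, and put $Z=A^t(X)$. Then $\|Z\|_F\le\lambda_k^t$ and $\|X-\Phi^t(Z)\|_F\le\Delta\lambda_k^t$. Lemma~\ref{lem:dom} with $\Psi=\Phi^t$ gives
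\[
\|QXQ\|_F\le\lambda_k^t\big(\tr(QP)+\Delta\big).
\]
Insert~\eqref{eq:trQP} and use $2+4er\delta^{-2}\le13r\delta^{-2}$.
\end{proof}

The first term in~\eqref{eq:global} decays at the rate of exact inverse subspace iteration, although the algorithm propagates only one matrix $YY^T$.

\begin{remark}
For $k=1$, the factor $n$ in front of the low-rank approximation error can be avoided. Let $X_1$ be a normalized eigenvector, so that $\lambda_1^tA^{-t}(I)\to\tr(X_1)X_1$. Since $A^{-t}$ is a limit of completely positive maps, the matrices on the left are positive semidefinite, and their trace is at least one by Lemma~\ref{lem:dom}. We may thus take $X_1\succeq0$, with $\tr X_1\ge1$. For every orthogonal projector $Q'$, the number $\lambda_1^t\tr(Q'P)$ differs from $\tr(X_1)\tr(Q'X_1)$ by at most $\zeta=n((\lambda_1/\lambda_2)^t+4t2^{-q})$. Under the assumptions of Theorem~\ref{thm:global}, Corollary~\ref{cor:range} therefore gives
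\[
\|QX_1Q\|_F\le\tr(QX_1)\le13r\delta^{-2}\Big(\sum_{j>r}s_j+\zeta\Big)
\]
with probability at least $1-\delta$, where $s_1\ge s_2\ge\cdots$ are the singular values of $X_1$.
\end{remark}

\subsection{Efficient extraction of eigenpairs}

The matrices $X$ with $QXQ=0$ form a linear space $\cT$, and the orthogonal projection onto it is $X\mapsto X-QXQ$. Theorem~\ref{thm:global} says that $\cX$ is almost contained in $\cT$. Every element of $\cT$ has rank at most $2\ell$, so the compressed eigenvalue problem on $\cT$ can be solved without truncation. We write $A_\cT,\cL_\cT,\cV_\cT$ for the compressions to $\cT$, and $\angle$ for the largest principal angle. The elimination in the following proof is of the kind used for Riemannian preconditioners in~\cite{VV}.

\begin{lemma}\label{lem:tangent}
Let $\gamma,\theta,\delta\in(0,1]$, and suppose that the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $A_\cT$ satisfy $\mu_{k+1}\ge e^{\gamma/2}\mu_k$. Let $\cX_\cT$ be the invariant subspace of $\mu_1,\ldots,\mu_k$. With $\mathrm{poly}(k,\ell,s,1/\gamma,\log(n\beta/(\theta\delta)))$ vector operations, one can compute a $k$-dimensional space $\hat\cX\subseteq\cT$ such that $\sin\angle(\hat\cX,\cX_\cT)\le\theta$ with probability at least $1-\delta$.
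\end{lemma}

\begin{proof}
Choose an orthonormal basis $W$ of $\operatorname{range}(Y)$ for which $D=W^TKW$ is diagonal, and put $E=QKW$. Each element of $\cT$ has a unique representation
\[
X=WCW^T+U_1W^T+WU_2^T,\qquad W^TU_1=W^TU_2=0,
\]
and the three terms are mutually orthogonal. In these coordinates, inner products and products with $\cV_\cT$ take $\mathrm{poly}(\ell,s)$ vector operations. The operator $\cL_\cT$ maps $(C,U_1,U_2)$ to
\[
\big(DC+CD+E^TU_1+U_2^TE,\quad QKU_1+U_1D+EC,\quad QKU_2+U_2D+EC^T\big).
\]
Its diagonal block for $(U_1,U_2)$ decouples into columnwise systems $Q(K+D_{ii}I)u=b$ with $W^Tu=0$. Their solutions are
\[
u=R_ib-R_iW(W^TR_iW)^{-1}W^TR_ib,\qquad R_i=(K+D_{ii}I)^{-1}.
\]
Eliminating $U_1$ and $U_2$ leaves a positive definite system of order at most $\ell^2$ for $C$. Hence $\cL_\cT^{-1}$ can be applied exactly with $\mathrm{poly}(\ell)$ vector operations.

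Since $\|\cL_\cT^{-1}\|_2\le1/2$ and $\|\cV_\cT\|_2\le1$, the symmetric operator $B=\sum_{j<q'}(\cL_\cT^{-1}\cV_\cT)^j\cL_\cT^{-1}$ satisfies $\|B-A_\cT^{-1}\|_2\le2^{-q'}$. The eigenvalues of $A_\cT^{-1}$ are at least $1/(3\beta)$, and $\mu_k^{-1}-\mu_{k+1}^{-1}\ge\gamma/(9\beta)$. By the theorems of Weyl and Davis--Kahan, we can choose $q'=O(\log(\beta/(\gamma\theta)))$ such that $B\succ0$, the ratio of its $k$th and $(k+1)$st largest eigenvalues is at least $e^{\gamma/4}$, and its dominant $k$-dimensional invariant subspace is within sine $\theta/2$ of $\cX_\cT$.

Apply subspace iteration to $B$, starting from $k$ standard Gaussian elements of $\cT$. With probability at least $1-\delta$, the tangent of the initial angle is bounded by a polynomial in $n/\delta$; see the bounds on Gaussian matrices and their inverses in~\cite[Section 10 and Appendix A]{HMT}. Each step multiplies this tangent by at most $e^{-\gamma/4}$, so $O(\gamma^{-1}\log(2n/(\theta\delta)))$ steps suffice.
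\end{proof}

Combining the two stages gives our main algorithmic result.

\begin{theorem}\label{thm:main}
Let $A$ have the form~\eqref{eq:A} with all $\sigma_i=-1$, and assume~\eqref{eq:normal}. Let $\varepsilon,\delta\in(0,1)$, $\gamma\in(0,1]$, $\kappa\ge1$, $k$ and $r$ be given such that
\[
\lambda_{k+1}\ge e^{\gamma}\lambda_k,\qquad \lambda_k\le e^{(\kappa-1)\gamma}\lambda_1,\qquad \tau_r\le\eta^\kappa,\quad\text{where}\quad \eta=\frac{\gamma\varepsilon^2\delta^2}{4000\,k\beta n^2}.
\]
Then $\mathrm{poly}(k,r,s,\kappa,1/\gamma,\log(1/\eta))$ vector operations suffice to compute, with probability at least $1-\delta$, a $k$-dimensional space $\hat\cX$ and its Ritz values $\hat\lambda_j$ such that
\[
\sin\angle(\hat\cX,\cX)\le\varepsilon,\qquad 0\le\hat\lambda_j-\lambda_j\le\varepsilon^2\quad(1\le j\le k).
\]
The remaining work is dense linear algebra on matrices whose number and size obey the same bound. Every iterate is stored in factors with $O(s\ell)$ columns, where $\ell=O(r\kappa\gamma^{-1}\log^2(1/\eta))$.
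\end{theorem}

\begin{proof}
Take $t=\lfloor\gamma^{-1}\log(1/\eta)\rfloor$, the smallest even $q$ with $2^q\ge4t\eta^{-\kappa}$, and $\ell=(r+1)(tq+2)$. Then $q=O(\kappa\log(1/\eta))$, and the bracket in~\eqref{eq:global} is at most $e\eta+2\eta\le5\eta$. Theorem~\ref{thm:global}, with failure probability $\delta/2$, gives
\[
\|QXQ\|_F\le\frac{260n^2\eta}{\delta^2}\,\|X\|_F\le\theta\,\|X\|_F\quad(X\in\cX),\qquad\theta:=\frac{\gamma\varepsilon^2}{12k\beta}.
\]
The projection of $\cX$ onto $\cT$ is therefore a $k$-dimensional space within sine $\theta$ of $\cX$.

If two $k$-dimensional spaces with orthogonal projectors $\Pi_1,\Pi_2$ are within sine $\theta$ of each other, then
\begin{equation}\label{eq:trace}
|\tr(A\Pi_1)-\tr(A\Pi_2)|\le2k\theta\|A\|_2\le\gamma\varepsilon^2/2.
\end{equation}
The trace minimization principle now gives $\sum_{j\le k}(\mu_j-\lambda_j)\le\gamma\varepsilon^2/2$. Since $\mu_j\ge\lambda_j\ge1$ for all $j$, we obtain $\mu_k\le e^{\gamma/2}\lambda_k$, and thus $\mu_{k+1}\ge e^{\gamma/2}\mu_k$. Compute $\hat\cX$ by Lemma~\ref{lem:tangent} with failure probability $\delta/2$, or take $\hat\cX=\cT$ if $\dim\cT=k$. A second application of~\eqref{eq:trace} shows that
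\[
\sum_{j\le k}(\hat\lambda_j-\lambda_j)\le\gamma\varepsilon^2.
\]
All terms are nonnegative, which proves the eigenvalue bounds.

Let $w_j\in[0,1]$ be the squared norm of the projection onto $\hat\cX$ of the $j$th vector of an orthonormal eigenbasis of $A$. Then $\sum_jw_j=k$ and $\sum_jw_j\lambda_j=\sum_{j\le k}\hat\lambda_j$. Consequently,
\[
\gamma\varepsilon^2\ge(\lambda_{k+1}-\lambda_k)\sum_{j>k}w_j\ge\gamma\sin^2\angle(\hat\cX,\cX).\qedhere
\]
\end{proof}

One can always take $\kappa=1+\gamma^{-1}\log(3\beta)$, and $\kappa=1$ suffices for $k=1$. If $\tau_r\le Ce^{-cr^{\alpha}}$ with fixed $C,c,\alpha>0$, then the required $r$ is itself polynomial in $\kappa\log(1/\eta)$. For banded $K,V_i$ and fixed $k,s,\gamma,\delta$, the total cost is then $n\cdot\mathrm{polylog}(n\beta/\varepsilon)$.

\section{Lower bounds for a positive sign}\label{sec:pos}

We now turn to $A=I\otimes K+K\otimes I+V\otimes V$. The following class consists of problems that look ideal for a low-rank solver. The absolute constant $c_0>0$ is fixed in Section~\ref{sec:gadget}.

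\begin{definition}
Let $d\ge2$ and $g=c_0d^{-8}$. The class $\cH(n,d)$ consists of all pairs of a tridiagonal matrix $K$ and a diagonal matrix $V$ of order $n$ such that:
\begin{itemize}
\item $I\preceq K\preceq2I$ and $\|V\|_2\le1$, so that $I\preceq A\preceq5I$;
\item the eigenspace of $\lambda_1$ has dimension at most two, and its elements are supported on a common set of at most $2d$ rows and $2d$ columns;
\item all other eigenvalues are at least $\lambda_1+g$.
\end{itemize}
An algorithm \emph{solves} such a problem if it returns $\lambda_1$ to within $g/3$ with probability at least $2/3$.
\end{definition}

We call a method \emph{coordinate-free} if it handles vectors of length $n$ only through vector operations. It learns about the problem through exact inner products, and it may perform arbitrary measurable, randomized computations with these numbers at no cost. QR factorizations and SVD truncations of low-rank factors can be expressed in this way, at their usual order of cost.

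The \emph{orthogonal vectors conjecture} states that for every $\varepsilon>0$ there is a $C$ such that no randomized algorithm with bounded error decides in time $O(m^{2-\varepsilon})$ whether two sets of $m$ vectors in $\{0,1\}^{\lceil C\log m\rceil}$ contain an orthogonal pair, with one vector from each set. It follows from the randomized strong exponential time hypothesis~\cite{Williams}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following worst-case bounds hold for large $n$.
\begin{enumerate}
\item[(i)] Let $d=2\lceil\log_2n\rceil$. A coordinate-free method that solves every problem in $\cH(n,d)$ needs at least $cn/\log^2n$ vector operations.
\item[(ii)] For the same $d$, consider an arbitrary algorithm that accesses $K$ and $V$ by adaptive queries $Kv$, $Vv$ and $(K+pI)^\dagger v$, and sees all entries of the answers. If it solves $(OKO^T,OVO^T)$ for all $(K,V)\in\cH(n,d)$ and all orthogonal $O$, then it needs at least $c\sqrt n/\log n$ queries.
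\item[(iii)] Let $d=\lceil\log_2n\rceil^2$ and assume the orthogonal vectors conjecture. For no $\varepsilon>0$ is there an algorithm that reads $K$ and $V$ and solves every problem in $\cH(n,d)$ in time $O(n^{2-\varepsilon})$, even if the entries are rational numbers with $O(\log n)$ bits.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are unconditional. With the sign reversed, Theorem~\ref{thm:value} attains the same accuracy with $\mathrm{polylog}(n)$ vector operations. The costs in (i) and (iii) are nearly attained by the power method for $6I-A$ on unstructured vectors, which takes time $n^2\,\mathrm{polylog}(n)$.

\subsection{Encoding orthogonality in the smallest eigenvalue}\label{sec:gadget}

Let $T$ and $D$ be the adjacency and degree matrices of the path on $\{1,\ldots,d\}$. Put $M=3000d^2$ and $h=1/(2d^2)$. For $a\in\{0,1\}^d$, define
\[
W_a^\pm=\diag(\pm Mx+a_x)_{x=1}^d,\qquad K_a^\pm=(W_a^\pm)^2-MT+2D-\diag(a).
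\]
Note that $K_a^\pm\succeq((M-1)^2-2M)I\succeq I$.

\begin{lemma}\label{lem:gadget}
Let $a,b\in\{0,1\}^d$, let $\sigma,\sigma'$ be signs, and let $H=K_a^\sigma\otimes I+I\otimes K_b^{\sigma'}+2W_a^\sigma\otimes W_b^{\sigma'}$. If $\sigma\ne\sigma'$ and $a^Tb=0$, then $H$ has one eigenvalue below $h/2$, and its other eigenvalues exceed $2h$. In all other cases, $H\succ2hI$.
\end{lemma}

\begin{proof}
Index the coordinates by pairs $(x,y)$. The off-diagonal part of $H$ is $-M(T\otimes I+I\otimes T)$, which has norm at most $4M$. The diagonal entries are
\[
\big(M(\sigma x+\sigma'y)+a_x+b_y\big)^2+2D_{xx}+2D_{yy}-a_x-b_y.
\]
If $\sigma=\sigma'$, then $H\succeq((2M-2)^2-4M)I\succeq I$.

By symmetry, it remains to treat $\sigma=+$ and $\sigma'=-$. Partition the coordinates into those with $x=y$ and those with $x\ne y$. Then
\[
H_{11}=4D+2\diag(a_xb_x),\qquad H_{21}=-ME.
\]
The only nonzero rows of $E$ are those indexed by $(x,x+1)$ and $(x+1,x)$, and both equal $(e_x+e_{x+1})^T$. Thus $E^TE=2(D+T)\preceq8I$. Let $\Gamma=\diag((x-y)^2)_{x\ne y}$, so that $\Gamma\succeq I$ and $\Gamma E=E$. The diagonal entries of $H_{22}$ differ from $M^2(x-y)^2$ by at most $4M|x-y|+12$. Hence, for $|\lambda|\le1$,
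\[
(1-21/M)\,M^2\Gamma\preceq H_{22}-\lambda I\preceq(1+21/M)\,M^2\Gamma.
\]
The Schur complement $H_{11}-\lambda I-M^2E^T(H_{22}-\lambda I)^{-1}E$ therefore differs in norm by at most $8\cdot42/M\le h/4$ from $H_0-\lambda I$, where
\[
H_0=H_{11}-E^TE=2\big(D-T+\diag(a_xb_x)\big).
\]

For $v\in\R^d$ and all $x,y$, the Cauchy--Schwarz inequality gives $v_y^2\le d\,\big(v_x^2+\sum_i(v_{i+1}-v_i)^2\big)$. Summing over $y$ shows that $2(D-T+e_xe_x^T)\succeq4hI$. Consequently, $H_0\succeq4hI$ if $a^Tb\ne0$. If $a^Tb=0$, then $H_0$ annihilates the constant vector, and its other eigenvalues are at least $4h$ by interlacing. Since $H_{22}-\lambda I\succ0$, the matrix $H-\lambda I$ has as many negative and zero eigenvalues as its Schur complement. Taking $\lambda=h/2$ and $\lambda=2h$ completes the proof.
\end{proof}

Given sets $\mathcal S,\mathcal S'\subseteq\{0,1\}^d$ with $d(|\mathcal S|+|\mathcal S'|)<n$, we form the block diagonal matrices of order $n$
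\begin{equation}\label{eq:instance}
\begin{aligned}
K&=I+\frac{1}{8M^2d^2}\diag\big((K_a^+)_{a\in\mathcal S},\ (K_b^-)_{b\in\mathcal S'},\ h/2,\ 1,\ldots,1\big),\\
V&=\frac{1}{2Md}\diag\big((W_a^+)_{a\in\mathcal S},\ (W_b^-)_{b\in\mathcal S'},\ 0,\ 0,\ldots,0\big).
\end{aligned}
\end{equation}
We set $g=h/(16M^2d^2)$, which defines $c_0$.

\begin{corollary}\label{cor:instance}
If $\mathcal S\times\mathcal S'$ contains at most one orthogonal pair, then $(K,V)\in\cH(n,d)$. If it contains none, then $\lambda_1=2+2g$. If it contains one, then $\lambda_1<2+g$.
\end{corollary}

\begin{proof}
The bounds on $K$ and $V$ follow from $\|W_a^\pm\|_2\le Md+1$ and $I\preceq K_a^\pm\preceq8M^2d^2I$. The matrix $8M^2d^2(A-2I)$ is a direct sum over ordered pairs of diagonal blocks. The scalar block $h/2$, paired with itself, gives the eigenvalue $h$. Every other pair involving a scalar block has eigenvalues at least $1$. The remaining pairs are described by Lemma~\ref{lem:gadget}.

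Without an orthogonal pair, $h$ is therefore the only eigenvalue below $2h$. A unique orthogonal pair adds two equal eigenvalues below $h/2$, one for each order of its two blocks. Their eigenvectors are supported on these two blocks.
\end{proof}

\subsection{From set disjointness to eigensolvers}

An exact inner product is a real number and could in principle carry arbitrarily many bits. The next theorem shows that random weights prevent this from being of much use. It is proved in the appendix.

\begin{theorem}\label{thm:measure}
There are constants $\alpha_0,c_1>0$ such that the following holds for large $m$. Let $u=4m-1$, and let $\varphi\le1$ be a probability density on $[0,R]$. For $m$-element sets $S,S'\subseteq\{1,\ldots,u\}$, let $z,z'\in\R^u$ vanish outside $S$ and $S'$, respectively, and let their other entries be independent with density $\varphi$. Consider a randomized procedure that exactly evaluates $\nu$ linear functionals of $z$ and $\nu$ linear functionals of $z'$, each chosen according to all previous answers. If it distinguishes $|S\cap S'|=0$ from $|S\cap S'|=1$ with error probability at most $\alpha_0$ for every such pair, then $\nu\ge c_1m/\log(uR)$.
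\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Taking the median of a constant number of runs reduces the error probability to $\alpha_0/2$. Let $\nu$ bound the number of vector operations of the resulting method. We may assume $\nu\le n$.

Put $m=\lfloor(n-1)/(2d)\rfloor$ and $u=4m-1$. Label the elements $y\in\{1,\ldots,u\}$ by distinct words $w\in\{0,1\}^{d/2}$, and set $a(y)=(w,\mathbf1-w)$ and $b(y)=(\mathbf1-w,w)$. Then $a(y)^Tb(y')=0$ if and only if $y=y'$. By Corollary~\ref{cor:instance}, running the method on~\eqref{eq:instance} with $\mathcal S=a(S)$ and $\mathcal S'=b(S')$ distinguishes $|S\cap S'|=0$ from $|S\cap S'|=1$. We simulate this run by linear measurements, without knowing $S$ or $S'$.

Suppose that $n$ Gaussian vectors are drawn in advance and handed to the method on request. Their entries in the block of $a(y)$ form a $d\times n$ Gaussian matrix. It can be written as $\sqrt{z_y}\,U_y$, where $U_y$ is uniform on the Frobenius unit sphere and $z_y\sim\chi^2_{dn}$ is independent of $U_y$. Write $\sqrt{z'_y}\,U'_y$ for the block of $b(y)$, and put $z_y=0$ or $z'_y=0$ for blocks that are absent. The simulation draws $U_y$ and $U'_y$ for \emph{all} $y$, as well as the Gaussian entries in the scalar blocks.

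We claim that every stored vector $v$ has the form $\sqrt{z_y}\,v_y$ on the block of $a(y)$ and $\sqrt{z'_y}\,v'_y$ on the block of $b(y)$, where the simulation knows $v_y$ and $v'_y$ for all $y$. It also knows the part $v_0$ in the scalar blocks. This holds for the Gaussian vectors. It is preserved by linear combinations and by $K$, $V$ and $(K+pI)^\dagger$, because these act on each block by a matrix that does not depend on which other blocks are present. An inner product equals
\[
v^T\tilde v=\sum_yz_y\,v_y^T\tilde v_y+\sum_yz'_y\,(v'_y)^T\tilde v'_y+v_0^T\tilde v_0.
\]
It is thus obtained from one linear functional of $z$ and one of $z'$.

Finally, condition all weights to be at most $R=n^4$. Their sum has expectation at most $n^2$, so this changes probabilities by at most $n^{-2}$. The $\chi^2_{dn}$ density is bounded by $1/2$, and hence the conditioned density is bounded by $1$. Theorem~\ref{thm:measure} gives $\nu=\Omega(m/\log n)=\Omega(n/\log^2n)$.

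(ii) A coordinate-free method can run the given algorithm on $(OKO^T,OVO^T)$ for a Haar distributed $O$, which it samples gradually. It keeps orthonormal stored vectors $h_1,\ldots,h_j$, together with their images $o_i=Oh_i$ as explicit arrays of numbers. If a query vector $v$ has a component orthogonal to all $o_i$, the normalized component becomes $o_{j+1}$, and $h_{j+1}$ is obtained by orthonormalizing a new Gaussian vector against the $h_i$. Now $O^Tv$ is a known combination of stored vectors, and the requested matrix is applied to it. If the result has a component orthogonal to all $h_i$, its normalization is appended to them, and its image is drawn uniformly from the unit vectors orthogonal to all $o_i$. The answer to the query is then a known combination of the $o_i$.

Given the pairs $(h_i,o_i)$ revealed so far, a Haar matrix acts as a uniformly random isometry between the two orthogonal complements. The simulation therefore has the correct distribution. It uses $O(\nu^2)$ vector operations for $\nu$ queries, and (i) applies.

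(iii) Consider two sets of $m$ vectors of dimension $O(\log m)$. Choose $n=O(m\log^2m)$ with $2md<n$, and pad the vectors with zeros to dimension $d$. The matrices~\eqref{eq:instance} have rational entries with $O(\log d)$ bits and can be written down in time $m\,\mathrm{polylog}(m)$.

A standard isolation argument enforces uniqueness. Choose $i,j$ independently and uniformly from $\{0,\ldots,\lceil\log_2m\rceil\}$, and keep each vector of the first set with probability $2^{-i}$ and each vector of the second with probability $2^{-j}$. Suppose that an orthogonal pair exists. For a suitable $i$, with constant probability exactly one vector of the first set that has an orthogonal partner survives. Given this vector, for a suitable $j$, with constant probability exactly one of its partners survives. So exactly one orthogonal pair remains with probability $\Omega(1/\log^2m)$.

Draw $O(\log^2m)$ such samples. On each, take the median of $O(\log m)$ runs of the eigensolver, stopped at its time bound. Report an orthogonal pair if some median is below $2+3g/2$. If there is no orthogonal pair, all samples lie in $\cH(n,d)$ and have $\lambda_1=2+2g$. If there is one, then with probability at least $9/10$ some sample lies in $\cH(n,d)$ and has $\lambda_1<2+g$. An eigensolver with running time $O(n^{2-\varepsilon})$ would thus decide the orthogonal vectors problem with bounded error in time $m^{2-\varepsilon}\,\mathrm{polylog}(m)$, for every $C$.
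\end{proof}

\begin{remark}
The proof of (i) counts only Gaussian draws and inner products. It remains valid if the method may apply $C_0\otimes I+C_1\otimes K+C_2\otimes V$, or its pseudoinverse, to any tuple of stored vectors free of charge, with arbitrary coefficient matrices $C_i$. This includes solves with complex shifts and the linear systems of alternating optimization.
\end{remark}

\begin{remark}
For $(K,V)\in\cH(n,d)$, the matrix $6I-A$ has the form~\eqref{eq:A} with a negative sign and with $3I-K$ in place of $K$. It satisfies~\eqref{eq:normal} with $\beta=2$. For negative signs, the smallest eigenvalue is therefore easy to compute and the largest one is hard. In particular, Theorem~\ref{thm:main} has no analogue for the eigenvalues inside an arbitrary contour.
\end{remark}

\section{Conclusions}

For the matrices~\eqref{eq:A} with banded factors and negative signs, a spectral gap and rapidly decaying singular values of the wanted eigenvectors are enough to compute the smallest eigenpairs from a random start in time nearly linear in $n$. A single positive sign rules out such a guarantee for all coordinate-free methods and, under a standard conjecture, for all algorithms.

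Both results have limits. The upper bounds are proved in exact arithmetic, the polynomials have not been optimized, and we make no claim about practical performance. The factor $Y$ becomes ill conditioned, so an implementation will need a separate stability analysis. Theorem~\ref{thm:main} measures the rank at the tolerance $\eta^\kappa$, which is restrictive when the singular values decay only algebraically. The hard instances have coefficients that vary on the scale of the grid. They do not exclude fast solvers for positive signs that exploit further information, such as a good approximation from a coarse grid.

\section{Appendix}

This section proves Theorem~\ref{thm:measure}. We write the acceptance probability of the procedure as a combination of product sets with small total weight, and then apply the following result.

\begin{theorem}[Razborov~\cite{Razborov}; see also {\cite[Section 4.6]{KN}}]\label{thm:razborov}
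Let $\mathcal D_i$, for $i=0,1$, be the uniform distribution on the pairs $(S,S')$ of $m$-element subsets of $\{1,\ldots,4m-1\}$ with $|S\cap S'|=i$. There are constants $\alpha\in(0,1]$ and $c_2>0$ such that, for large $m$ and all families of sets $\mathcal F,\mathcal F'$,
\[
\mathcal D_1(\mathcal F\times\mathcal F')\ge\alpha\,\mathcal D_0(\mathcal F\times\mathcal F')-2^{-c_2m}.
\]
\end{theorem}

We also need a version of Fubini's theorem for adaptive measurements. Consider finitely many measurements $y_j=c_j(y_1,\ldots,y_{j-1})^Tz$ of a real vector $z$, with Borel functions $c_j$. Let $C(z)$ be the matrix whose rows are the vectors $c_j^T$ used on input $z$. By induction on $j$, the inputs that produce the same answers as $z$ form the affine space $z+\ker C(z)$. We call it the \emph{fiber} of $z$.

For a set $B$ of coordinates, let $E_B$ be the set of all $z$ for which the columns of $C(z)$ indexed by $B$ form a basis of its column space. Write $z=(x,w)$, where $x$ contains the coordinates in $B$. The set $E_B$ is a union of fibers, and each of them contains exactly one point for each value of $w$. If $(x,0)\in E_B$, we denote this point in the fiber of $(x,0)$ by $\psi(x,w)$. Lebesgue measure on a space of dimension zero is understood as a unit mass.

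\begin{lemma}\label{lem:fubini}
Every nonnegative Borel function $F$ satisfies
\[
\int_{E_B}F(z)\,dz=\int_{\{x:\,(x,0)\in E_B\}}\int F(\psi(x,w))\,dw\,dx.
\]
\end{lemma}

\begin{proof}
Let $J$ be the set of indices of those rows of $C(z)$ that are not in the span of the preceding rows. This set is constant on fibers, so it suffices to treat the part $E$ of $E_B$ on which it takes a fixed value. There, the submatrix $C_{J,B}$ is square and invertible. The answers $y_J$ recursively determine all rows and all other answers. They therefore parametrize the fibers in $E$ by a Borel set $\mathcal Y\subseteq\R^J$. Let $z(y_J,w)$ be the point of the fiber $y_J$ with prescribed $w$.

Fix $w$, and integrate over $x$ by slicing successively along the level sets of the measurements in $J$. On a joint level set of the earlier measurements, the next one is a fixed affine function of $x$. Fubini's theorem thus contributes the reciprocal of the distance of its row in $C_{J,B}$ from the span of the earlier rows. The product of these distances is $|\det C_{J,B}|$, whence
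\[
\int_{\{x:\,(x,w)\in E\}}F(x,w)\,dx=\int_{\mathcal Y}\frac{F(z(y_J,w))}{|\det C_{J,B}(y_J)|}\,dy_J.
\]
Neither $\mathcal Y$ nor the determinant depends on $w$. The same formula on the slice $w=0$ identifies the right-hand side with $\int_{\{x:\,(x,0)\in E\}}F(\psi(x,w))\,dx$. Integration over $w$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
Let $\alpha_0=\alpha/8$. By averaging, we can fix the internal randomness of the procedure such that its error probabilities under $\mathcal D_0$ and $\mathcal D_1$ sum to at most $\alpha/4$. Let $p(S,S')$ be the probability, over $z$ and $z'$, that it answers ``disjoint''. Then
\begin{equation}\label{eq:errors}
\E_{\mathcal D_0}\,p\ge3/4,\qquad \E_{\mathcal D_1}\,p\le\alpha/4.
\end{equation}
We regard the procedure as defined on all of $\R^u\times\R^u$, with exactly $\nu$ measurements of each vector. A run produces two matrices $C,C'\in\R^{\nu\times u}$, whose rows are the functionals applied to $z$ and to $z'$.

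Given a run and a set $S$, consider the subsets $B\subseteq S$ that index a basis of the span of the columns of $C$ in $S$. \emph{Select} the one whose columns span the parallelepiped of largest volume, with ties broken lexicographically. Then $|B|\le\nu$. By Cramer's rule, every column in $S$ is a combination of the selected columns with coefficients in $[-1,1]$. Select $B'\subseteq S'$ from $C'$ in the same way.

Let $\Xi$ be the space of tuples $\xi=(B,B',x,x')$ with $B,B'\subseteq\{1,\ldots,u\}$ of size at most $\nu$, $x\in\R^B$ and $x'\in\R^{B'}$. Equip it with counting measure in $(B,B')$ and Lebesgue measure in $(x,x')$. Each $\xi$ determines a run, namely the one on the inputs $x,x'$ extended by zeros. This run does not depend on $S$ or $S'$. Put $f_S(\xi)=0$ unless the run selects $B$ for $S$. If it does, put
\[
f_S(\xi)=\int_{\R^{S\setminus B}}\ \prod_{y\in S}\varphi\big(\zeta_y(w)\big)\,dw,
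\]
where $\zeta(w)$ is the unique vector supported on $S$ that equals $w$ on $S\setminus B$ and satisfies $C\zeta(w)=Cx$. Define $f'_{S'}(\xi)$ analogously.

These functions have three properties. First, $0\le f_S\le1$, because the factors with $y\in B$ are at most one and the others integrate to one. Second, $f_S(\xi)>0$ implies $\|x\|_\infty\le uR$, because the bound on the coefficients gives $\|x\|_\infty\le\|\zeta(w)\|_1$. Both statements also hold for $f'_{S'}$ and $x'$. Third,
\begin{equation}\label{eq:product}
p(S,S')=\int_{\Xi_0}f_S(\xi)\,f'_{S'}(\xi)\,d\xi,
\end{equation}
where $\Xi_0$ consists of the tuples with $\|x\|_\infty,\|x'\|_\infty\le uR$ whose run answers ``disjoint''. To see this, partition $\R^S\times\R^{S'}$ according to the selected pair $(B,B')$. On each part, apply Lemma~\ref{lem:fubini}, with the disjoint union of $B$ and $B'$ as the set of coordinates, to the joint density of $(z,z')$ times the indicator of the answer. The answer and the selected pair are constant on fibers. Each fiber is a product of affine subspaces of $\R^S$ and $\R^{S'}$, so the inner integral factors as in~\eqref{eq:product}.

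The set $\Xi_0$ does not depend on $S$ or $S'$, and its measure is at most
\[
\Big(\sum_{j\le\nu}\binom uj(2uR)^j\Big)^2\le\Lambda:=(1+2u^2R)^{2\nu}.
\]
For fixed $\xi$, the identity
\[
f_S(\xi)f'_{S'}(\xi)=\int_0^1\!\!\int_0^1\mathbf1\{f_S(\xi)>a\}\,\mathbf1\{f'_{S'}(\xi)>b\}\,da\,db
\]
expresses the integrand of~\eqref{eq:product} as an average of indicators of product sets in $(S,S')$. Applying Theorem~\ref{thm:razborov} to each of them and integrating over $\Xi_0$, we obtain from~\eqref{eq:errors} that
\[
\alpha/4\ge\E_{\mathcal D_1}\,p\ge\alpha\,\E_{\mathcal D_0}\,p-\Lambda2^{-c_2m}\ge3\alpha/4-\Lambda2^{-c_2m}.
\]
Hence $\Lambda\ge(\alpha/2)\,2^{c_2m}$. Taking logarithms gives $\nu\ge c_1m/\log(uR)$ for large $m$.
\end{proof}

\end{document}
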